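# Second-order Expansion and Estimation of EPMC for Ridge-type Classification Rules in High Dimension: Non-vanishing Ridge and Non-normal Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the expected probability of misclassification (EPMC) of ridge-type linear discriminant analysis (RLDA) when the dimension $p$ and both sample sizes have the same order $n$ and the Mahalanobis distance is bounded. The known second-order expansion requires normal populations, $p<n$ and a ridge of order $1/n$. Under boundedness conditions on the common covariance matrix, we give an explicit second-order expansion for ridges up to order one and for $p$ below or above $n$. The ridge must be positive if $p>n$, and must stay away from zero if $p/n$ is near one. The error is $O(n^{-2})$ for normal populations with bounded largest eigenvalue. It is $O(n^{-3/2})$ for linear transforms of i.i.d. components which have a density and satisfy a Poincaré inequality, provided that the mean difference is spread over the components. Skewness then contributes a term of order $n^{-1/2}$. Under the same conditions, a combination of two cross-validation estimators has bias no larger in order than these errors.

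*Key words and phrases:* Cross-validation, cumulant expansion, Edgeworth expansion, high dimension, linear discriminant analysis, non-normality, ridge-type estimation, second-order approximation.

## 1 Introduction

Suppose that a $p\times1$ vector $x$ is to be assigned to one of two populations $\Pi_1,\Pi_2$ with means $\mu_1,\mu_2$ and common covariance matrix $\Sigma$. Independent samples of sizes $N_1,N_2$ give the means $\bar x_1,\bar x_2$ and the pooled matrix $S$ of sums of squares and products. Put $N=N_1+N_2$ and $n=N-2$. For a constant $c_n\ge0$, RLDA assigns $x$ to $\Pi_1$ when
$$W_\lambda=(\bar x_1-\bar x_2)'(S/n+\hat\lambda I)^{-1}\{x-\tfrac12(\bar x_1+\bar x_2)\},\qquad \hat\lambda=c_n\frac{\operatorname{tr}S}{np},$$
is positive. We write $\lambda=E[\hat\lambda]$ and $e_\lambda(2|1)=P[W_\lambda<0\mid x\in\Pi_1]$. The choice $\lambda=0$ gives ordinary linear discriminant analysis (LDA).

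For LDA with normal populations, Okamoto (1963) expanded the EPMC in fixed dimension. High-dimensional expansions are given by Tonda, Nakagawa and Wakaki (2017) and, with error $O(n^{-2})$, by Yamada, Sakurai and Fujikoshi (2017). The work closest to ours is Kubokawa, Hyodo and Srivastava (2011), called KHS below. They expanded the EPMC of RLDA with error $O(n^{-3/2})$ for normal populations, $\lim p/n<1$ and $\lambda=O(n^{-1})$.

A ridge of order one has been treated at first order for normal populations, for example by Zollanvari and Dougherty (2015), Dobriban and Wager (2018) and Wang and Jiang (2018). Zhang, Pu, Yan and Hu (2025) approximated the conditional error within $n^{-1/2+\varepsilon}$. To our knowledge, two problems remain.

(I) The ridge of KHS is too small to affect the limiting EPMC. No second-order term is available for a ridge that does affect it, or for $p\ge n$ in this asymptotic framework.

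(II) It is not known how skewness and kurtosis enter these expansions.

We solve both problems under the conditions of Section 2. The inverted Wishart moments used by KHS do not apply here, so we use methods from random matrix theory. These are the linearized resolvent (Knowles and Yin, 2017), normal integration by parts with the Poincaré inequality (Pastur and Shcherbina, 2011), and cumulant expansion with interpolation (Khorunzhy, Khoruzhenko and Pastur, 1996; Lytova and Pastur, 2009). Our normal-theory mean and covariance formulas are quantitative relatives of those in Bai and Silverstein (2004) and Bai, Miao and Pan (2007).

Section 2 gives the expansion, Section 3 the estimator, and Section 4 some remarks on scope. The moment calculations are in the appendix.

## 2 Second-order Expansion of EPMC for RLDA

Each observation from $\Pi_i$, including the new one, is taken to be $\mu_i+\Gamma z$. Here $\Gamma$ is nonsingular, $\Gamma\Gamma'=\Sigma$, and the components of $z$ are i.i.d. with a fixed law $\mathcal F$ having mean zero, variance one and cumulants $\kappa_k$. Put
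$$\xi=\Gamma^{-1}(\mu_1-\mu_2),\qquad \Delta^2=\xi'\xi,\qquad \Omega=(\Gamma'\Gamma)^{-1}.$$
For $\lambda>0$, let $\theta$ be the unique positive root of $\lambda/\theta+n^{-1}\operatorname{tr}(I+\theta\Omega)^{-1}=1$. For $\lambda=0$, let $\theta=0$. Define
$$A=\theta\Omega,\qquad R=(I+A)^{-1},\qquad b=1-n^{-1}\operatorname{tr}R,$$
so that $\lambda=\theta b$. Our conditions involve a fixed constant $C_0>1$.

**(A1)** $N_1$, $N_2$ and $p$ lie between $n/C_0$ and $C_0n$.

**(A2)** $\lambda$, $\Delta^2$, $\operatorname{tr}\Sigma^2/p$ and $\operatorname{tr}\Sigma^{-1}/p$ are at most $C_0$.

**(A3)** One of the following holds:

- (i) $p/n\le1-1/C_0$;
- (ii) $\lambda\ge1/C_0$ and $\Sigma\le C_0I$;
- (iii) $p/n\ge1+1/C_0$, $\lambda>0$ and $C_0^{-1}I\le\Sigma\le C_0I$.

**(A4)** If $\mathcal F$ is not normal, then it has a density, it satisfies the Poincaré inequality $\operatorname{Var}f\le C_0E[(f')^2]$ for smooth $f$, and
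$$\max_j|(R^k\xi)_j|\le C_0^kn^{-1/2}\quad\text{for all }k\ge1.\tag{2.1}$$

Every log-concave law satisfies a Poincaré inequality. Condition (2.1) holds if $\max_j|\xi_j|=O(n^{-1/2})$ and $R$ has bounded absolute row sums. The latter is true if $\lambda=0$ or if $\Omega$ is diagonally dominant, as it is for $\Gamma=\Sigma^{1/2}$ with $\Sigma=(\rho^{|i-j|})$.

Throughout, $n$ is large, and the constants $c,C>0$ and those in $O(\cdot)$ depend only on $C_0$ and $\mathcal F$. We write $X=O_*(a)$ if $\|X\|_{L^q}\le C_qa$ for every $q<\infty$. With $\|\cdot\|$ the operator norm, set
$$\eta_n=\|\Sigma\|n^{-2}\ \text{ if $\mathcal F$ is normal},\qquad \eta_n=n^{-3/2}\ \text{ otherwise}.$$
By (A2), $cn^{-2}\le\eta_n\le Cn^{-3/2}$ in both cases.

We first condition on the training data. Let
$$\tau=\frac{\operatorname{tr}S}{n\operatorname{tr}\Sigma}-1,\qquad S_z=\Gamma^{-1}S\Gamma'^{-1},\qquad \bar z_i=\Gamma^{-1}(\bar x_i-\mu_i),$$
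and define
$$w=\Big\{A+\frac{S_z}{nb(1+\tau)}\Big\}^{-1}(\xi+\bar z_1-\bar z_2),$$
$$M=\tfrac12w'(\xi-\bar z_1-\bar z_2),\qquad V=w'w,\qquad L_k=\sum_jw_j^k.$$
For $x=\mu_1+\Gamma z$ we have $b(1+\tau)W_\lambda=w'z+M$.

Let $\Phi,\phi$ be the standard normal distribution function and density, and let $He_k$ be the Hermite polynomials. The function $\Psi(M,V)=\Phi(y)$, with $y=-M/\sqrt V$, satisfies
$$\Psi_k:=\partial_M^k\Psi=-V^{-k/2}He_{k-1}(y)\phi(y),\qquad \partial_V\Psi=\tfrac12\Psi_2.\tag{2.2}$$
Under normality the conditional error is exactly $\Psi$. Otherwise we use the classical Edgeworth expansion in the following form.

**Lemma 2.1** *Let $\mathcal F$ have a density and a finite fifth moment. For fixed $w,M$ with $V\ge c$ and $\max_j|w_j|\le n^{-2/5}$,*
$$P[w'z+M<0]=\Psi+\frac{\kappa_3L_3}{6}\Psi_3+\frac{\kappa_4L_4}{24}\Psi_4+\frac{\kappa_3^2L_3^2}{72}\Psi_6+O\Big(\sum_j|w_j|^5+n^{-2}\Big).$$

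**Proof.** Put $\vartheta=w/\sqrt V$, $a=\max_j|\vartheta_j|$ and $\ell_k=\sum_j|\vartheta_j|^k$. Lyapunov's inequality gives $\ell_3^3\le\ell_5$ and $\ell_3\ell_4\le\ell_5$. For $|t|\le c/a$ with $c$ small, the characteristic function of $\vartheta'z$ is $\exp(-t^2/2+\Theta)$, where $|\Theta|\le C\ell_3|t|^3\le t^2/4$ and
$$\Theta=\frac{\kappa_3(it)^3}{6}\sum_j\vartheta_j^3+\frac{\kappa_4(it)^4}{24}\sum_j\vartheta_j^4+O(\ell_5|t|^5).$$
It therefore differs from the Fourier transform of the Edgeworth density by at most $C\ell_5(|t|^5+|t|^9)e^{-t^2/4}$.

Since $\mathcal F$ has a density, its characteristic function is bounded by $\exp\{-c\min(t^2,1)\}$. Also $\sum_j\min(t^2\vartheta_j^2,1)\ge\min(t^2,a^{-2})$. Thus both transforms are $O(\exp(-cn^{4/5}))$ for $|t|>c/a$. Esseen's smoothing inequality on $|t|\le n^2$ finishes the proof. ■

We next define the deterministic quantities in the expansion. For $s$ near zero, let $\nu=\nu(s)$ be the analytic solution, with $\nu(0)=1$, of
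$$\nu(b+t_1)=1,\qquad T=\{A+(s+\nu)I\}^{-1},\qquad t_k=n^{-1}\operatorname{tr}T^k.$$
Put $\omega=(\nu^{-2}-t_2)^{-1}$. All derivatives below are explicit, because
$$T(0)=R,\qquad d\nu/ds=\omega t_2,\qquad dT/ds=-\omega\nu^{-2}T^2.$$
With $\rho_i=n/N_i$ and $\rho_\pm=\rho_2\pm\rho_1$, define
$$u=T\xi,\qquad \psi=\frac1n\sum_jT_{jj}u_j,\qquad \sigma_\pm=\omega(u'u+\rho_\pm\nu^{-2}),\qquad \varsigma_j=\frac{\sigma_+}{n}(T^2)_{jj},$$
$$T^*=T+n^{-1}\{\omega T^3-\omega^2(t_2/\nu-t_3)T^2\},$$
$$q_\pm(s)=\xi'T^*\xi+\frac{\rho_\pm}{n}\operatorname{tr}T^*-\kappa_3^2\nu^3\psi^2+\frac{\kappa_4}{n}\sum_jT_{jj}\Big[\nu^2u_j^2+\frac{\sigma_\pm}{n}\{\nu^2(T^2)_{jj}-\nu T_{jj}\}\Big].$$
For two arguments $s_1,s_2$, write $T_i=T(s_i)$, $\nu_i=\nu(s_i)$ and
$$\omega_{12}=\Big\{\frac1{\nu_1\nu_2}-\frac{\operatorname{tr}T_1T_2}{n}\Big\}^{-1},\qquad \Lambda_{\zeta,\rho}=\frac2n\Big[\omega_{12}\Big(\zeta'T_1T_2\zeta+\frac{\rho}{\nu_1\nu_2}\Big)^2-\frac{\rho^2}{\nu_1\nu_2}\Big].$$
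Evaluating at $s=s_1=s_2=0$, set
$$\begin{aligned}
&\bar M=\tfrac12q_-+\kappa_3\psi,\qquad \bar V=-dq_+/ds,\\
&C_{MM}=\tfrac14(\Lambda_{\xi,\rho_2}+\Lambda_{0,\rho_1}),\quad C_{MV}=-\tfrac12\partial_{s_1}(\Lambda_{\xi,\rho_2}-\Lambda_{0,\rho_1}),\quad C_{VV}=\partial_{s_1}\partial_{s_2}\Lambda_{\xi,\rho_+},\\
&\bar L_3=\sum_j(u_j^3+3u_j\varsigma_j)+\kappa_3(N_1^{-2}-N_2^{-2})\sum_{i,j}R_{ij}^3,\\
&\bar L_4=\sum_j(u_j^4+6u_j^2\varsigma_j+3\varsigma_j^2).
\end{aligned}$$
The next theorem is proved in the appendix.

**Theorem 2.1** *Suppose that (A1)–(A4) hold. After $w$ is set to zero on an event of probability $O(n^{-D})$ for every $D$, the following statements are true.*

*(a) $M-E[M]$ and $V-E[V]$ are $O_*(n^{-1/2})$. Up to errors $O(\eta_n)$, the pair $(M,V)$ has mean $(\bar M,\bar V)$, variances $C_{MM},C_{VV}$, covariance $C_{MV}$ and zero third central moments.*

*(b) If $\mathcal F$ is not normal, then $w_j=O_*(n^{-1/2})$ uniformly in $j$. For $k=3,4$, also $L_k-E[L_k]=O_*(n^{-(k-1)/2})$ and $E[L_k]=\bar L_k+O(n^{-3/2})$.*

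These moments lead to the main result.

**Theorem 2.2** *Suppose that (A1)–(A4) hold, and put*
$$H_2=\bar V+C_{MM},\quad H_3=3C_{MV}+\kappa_3\bar L_3,\quad H_4=3C_{VV}+\kappa_4\bar L_4,\quad y=-\bar M/\sqrt{H_2}.$$
*Then $e_\lambda(2|1)=\bar e_\lambda(2|1)+O(\eta_n)$, where*
$$\bar e_\lambda(2|1)=\Phi(y)-\phi(y)\Big\{\frac{H_3(y^2-1)}{6H_2^{3/2}}+\frac{H_4(y^3-3y)}{24H_2^2}+\frac{H_3^2(y^5-10y^3+15y)}{72H_2^3}\Big\}.\tag{2.3}$$
*The same conclusion holds if $\hat\lambda$ is replaced by the constant $\lambda$.*

**Proof.** We have $\bar V=V_0+O(n^{-1})$, where
$$V_0=\frac{\xi'R^2\xi+\rho_+\operatorname{tr}R^2/n}{1-\operatorname{tr}R^2/n}\ge c$$
by (A.1) below. Theorem 2.1 and Markov's inequality show that $V\ge V_0/2$ outside an event of probability $O(n^{-D})$. In the non-normal case the same is true of $\max_j|w_j|\le n^{-2/5}$.

Expand $\Psi$ to third order about $(E[M],E[V])$. The remainder has expectation $O(n^{-2})$, so (2.2) and Theorem 2.1(a) give
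$$E[\Psi(M,V)]=\big(\Psi+\tfrac12C_{MM}\Psi_2+\tfrac12C_{MV}\Psi_3+\tfrac18C_{VV}\Psi_4\big)(\bar M,\bar V)+O(\eta_n).$$
In the non-normal case, the remainder in Lemma 2.1 has expectation $O(n^{-3/2})$. Since $\bar L_3=O(n^{-1/2})$, $\operatorname{Cov}(L_3,\Psi_3)=O(n^{-3/2})$ and $E[\Psi_3]=\Psi_3(\bar M,\bar V)+O(n^{-1})$, we get
$$E[L_3\Psi_3]=\bar L_3\Psi_3(\bar M,\bar V)+O(n^{-3/2}).$$
In the terms containing $L_4$ and $L_3^2$, replacing every variable by its barred value costs $O_*(n^{-3/2})$.

Finally, $C_{MM},C_{MV},C_{VV}$ are $O(n^{-1})$. By (2.2), the $\Psi_2$ term is absorbed by changing $\bar V$ to $H_2$, at a cost $O(n^{-2})$. Also $H_3^2=\kappa_3^2\bar L_3^2+O(\eta_n)$. This proves (2.3). For a constant ridge, put $\tau=0$ throughout. ■

Keeping only the terms larger than $n^{-1}$ isolates the effect of skewness.

**Corollary 2.1** *Let $y_0=-(\xi'R\xi+\rho_-\operatorname{tr}R/n)/(2\sqrt{V_0})$. Under (A1)–(A4), with all quantities evaluated at $s=0$,*
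$$e_\lambda(2|1)=\Phi(y_0)-\kappa_3\phi(y_0)\Big\{\frac{\psi}{V_0^{1/2}}+\frac{y_0^2-1}{6V_0^{3/2}}\sum_j(u_j^3+3u_j\varsigma_j)\Big\}+O(n^{-1}).$$

For example, take $\lambda=0$ and $\xi=\Delta p^{-1/2}(1,\dots,1)'$, with $\Delta$ fixed and large enough that $y_0^2\ge1$. Both terms in braces are nonnegative, and $\psi=\Delta\sqrt p/n$. If $\kappa_3\ne0$, the normal-theory expansion therefore has an error of exact order $n^{-1/2}$, which exceeds its own second-order term.

**Remark 2.1** With $N_1,N_2$ of order $n$, the setting of KHS is contained in case (i) with normal $\mathcal F$ and $\lambda=O(n^{-1})$. For $\lambda=\tau=0$, their variables $U,V$ are our $-M/b$ and $V/b^2$, and our formulas reduce to (A.23) and (A.31)–(A.33) of their discussion paper. The variance printed in their Theorem 2.1 has an extra term in $(N_1-N_2)\Delta^2$, which appears neither in their (A.31) nor here.

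## 3 Second-order Unbiased Estimation of EPMC

Formula (2.3) depends on $\Gamma$, and not only on $\Sigma$, so we avoid substituting estimators into it. We use cross-validation with a leave-two-out correction. This device is due to Yanagihara and Fujisawa (2012), and Nakagawa (2018) studied it for high-dimensional discriminant analysis. What we add is its bias bound for RLDA under (A1)–(A4).

For $k=1,2$, delete an ordered $k$-tuple of distinct observations from the first sample. Build RLDA from the remaining data with the same $c_n$, and classify the first deleted observation. Let $CV_k$ be the proportion of misclassifications over all such tuples, and put
$$\hat e_\lambda(2|1)=2\,CV_1-CV_2.$$

**Theorem 3.1** *Under (A1)–(A4), $E[\hat e_\lambda(2|1)]=e_\lambda(2|1)+O(\eta_n)$.*

**Proof.** Let $e[x]$ and $\bar e[x]$ denote the EPMC and (2.3) when $N_1$ is changed to $N_1+x$. Then $E[CV_k]=e[-k]$. This change replaces $(\theta,b,R)$ by $(\theta/\mu,\ b\mu,\ \mu(A+\mu I)^{-1})$, where
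$$\mu\{b+(n+x)^{-1}\operatorname{tr}(A+\mu I)^{-1}\}=1.$$
At $(\mu,x)=(1,0)$, the $\mu$-derivative of the left side is $1-t_2(0)\ge c$, by (A.1). Hence $\mu$, and then $\bar e[x]$, are bounded analytic functions on a complex disc $|x|\le cn$. Cauchy's estimate gives
$$2\bar e[-1]-\bar e[-2]=\bar e[0]+O(n^{-2}).$$
The new matrix $R$ equals $\mu R\{I+(\mu-1)R\}^{-1}$. Its power series shows that (2.1) persists for $x=-1,-2$ with a larger constant, and so do the other conditions. Now apply Theorem 2.2 at $x=0,-1,-2$. ■

## 4 Concluding Remarks

Under (A1)–(A4), one formula gives the EPMC to second order for LDA, for the small ridge of KHS and for ridges of order one, on either side of $p=n$. It also gives the contributions of skewness and kurtosis. This answers problems (I) and (II) under these conditions.

The case in which $p/n\to1$ and $\lambda\to0$ together is not covered. Neither are discrete components, nor non-normal populations whose mean difference is concentrated on a few components. In the last situation even first-order normal theory can fail; see Mai and Liao (2024). Theorem 3.1 concerns bias only, and we have not studied finite-sample accuracy numerically.

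## References

[1] Bai, Z.D., Miao, B.Q., and Pan, G.M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.*, **35**, 1532–1572.

[2] Bai, Z.D., and Silverstein, J.W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.*, **32**, 553–605.

[3] Dobriban, E., and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.*, **46**, 247–279.

[4] Khorunzhy, A., Khoruzhenko, B., and Pastur, L. (1996). Asymptotic properties of large random matrices with independent entries. *J. Math. Phys.*, **37**, 5033–5060.

[5] Knowles, A., and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields*, **169**, 257–352.

[6] Kubokawa, T., Hyodo, M., and Srivastava, M.S. (2011). Asymptotic expansion and estimation of EPMC for linear classification rules in high dimension. CIRJE-F-818. Published in *J. Multivariate Anal.*, **115**, 496–515.

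[7] Lytova, A., and Pastur, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. *Ann. Probab.*, **37**, 1778–1840.

[8] Mai, X., and Liao, Z. (2024). The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609.

[9] Nakagawa, T. (2018). Estimating the probabilities of misclassification using CV when the dimension and the sample sizes are large. *Hiroshima Math. J.*, **48**.

[10] Okamoto, M. (1963). An asymptotic expansion for the distribution of the linear discriminant function. *Ann. Math. Statist.*, **34**, 1286–1301.

[11] Pastur, L., and Shcherbina, M. (2011). *Eigenvalue Distribution of Large Random Matrices.* Amer. Math. Soc.

[12] Tikhomirov, K.E. (2016). The smallest singular value of random rectangular matrices with no moment assumptions on entries. *Israel J. Math.*, **212**, 289–314.

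[13] Tonda, T., Nakagawa, T., and Wakaki, H. (2017). EPMC estimation in discriminant analysis when the dimension and sample sizes are large. *Hiroshima Math. J.*, **47**, 43–62.

[14] Wang, C., and Jiang, B. (2018). On the dimension effect of regularized linear discriminant analysis. *Electron. J. Statist.*, **12**, 2709–2742.

[15] Yamada, T., Sakurai, T., and Fujikoshi, Y. (2017). High-dimensional asymptotic results for EPMCs of W- and Z-rules. TR 17-12, Hiroshima University.

[16] Yanagihara, H., and Fujisawa, H. (2012). Iterative bias correction of the cross-validation criterion. *Scand. J. Statist.*, **39**, 116–130.

[17] Zhang, Y., Pu, Z., Yan, L., and Hu, J. (2025). Structural effect and spectral enhancement of high-dimensional regularized linear discriminant analysis. arXiv:2507.16682.

[18] Zollanvari, A., and Dougherty, E.R. (2015). Generalized consistent error estimator of linear discriminant analysis. *IEEE Trans. Signal Process.*, **63**, 2804–2814.

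## A Appendix

Put $\epsilon=n^{-1/2}$, and write $X\preceq a$ for $X=O_*(a)$. Such bounds are uniform in all indices and parameters. They can be added and multiplied, by the inequalities of Minkowski and Hölder. A prime denotes transposition without conjugation, $|\cdot|$ is the Euclidean norm, and matrix errors are in operator norm.

### A.1 The linearized resolvent

**Deterministic bounds.** Since $\theta R\le\Omega^{-1}$, we have $\theta=\lambda+\theta\operatorname{tr}R/n\le\lambda+\operatorname{tr}\Sigma/n\le C$. Jensen's inequality then gives $\operatorname{tr}R^2/p\ge(1+\theta\operatorname{tr}\Sigma^{-1}/p)^{-2}\ge c$.

In case (i), $b\ge1-p/n\ge c$. In case (ii), $\theta\ge\lambda$, so $A\ge cI$, and $b=\lambda/\theta\ge c$. In case (iii), $\operatorname{tr}R\le n$ forces $\theta\ge c$, so $cI\le A\le CI$. As $t_2(0)\le\min(p/n,\|R\|)$, all three cases give
$$c\le t_2(0)\le1-c.\tag{A.1}$$

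We also perturb $b$ to $b+\beta$. At $s=\beta=0$, the function
$$\varphi(\mu)=\mu\big[b+\beta+n^{-1}\operatorname{tr}\{A+(s+\mu)I\}^{-1}\big]$$
satisfies $\varphi(1)=1$ and has derivative $1-t_2(0)$ at $\mu=1$. Hence $\varphi(\nu)=1$ defines $\nu$ analytically on a complex polydisc $\mathbb D$ of points $(s,\beta)$ about the origin. Its radius does not depend on $n$, and we shrink it when needed. Define $T,t_k,\omega,T^*$ from this $\nu$ as before. Differentiation gives $\partial_\beta T=\omega T^2$.

By Cauchy's formula, bounds on $\mathbb D$ pass to derivatives in $(s,\beta)$ and to suprema over a smaller polydisc.

**The resolvent.** Let $Z$ be the $N\times p$ matrix of the training vectors $z$. Let $\mathbf 1_1,\mathbf 1_2$ be the group indicators, with $\mathbf 1=\mathbf 1_1+\mathbf 1_2$. Let $P$ be the projection onto their orthogonal complement, and put $Y=\epsilon PZ$. Define
$$\mathcal G=\begin{pmatrix}G&K\\K'&-J\end{pmatrix}=\begin{pmatrix}A+sI&Y'\\Y&-(b+\beta)I\end{pmatrix}^{-1}$$
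on $\mathbb C^p\oplus\operatorname{range}P$, extended by zero. Thus $G=\{A+sI+Y'Y/(b+\beta)\}^{-1}$ when $b+\beta\ne0$. The two index blocks are $\mathcal I_1$, of size $p$, and $\mathcal I_2$, of size $N$. We always take $j\in\mathcal I_1$ and $a\in\mathcal I_2$.

For $0\le t\le1$, let $E_t$ denote expectation when $Z$ is replaced by $\sqrt t\,Z+\sqrt{1-t}\,Z^\circ$, with $Z^\circ$ an independent standard normal matrix. Unless stated otherwise, bounds are uniform in $t$.

**Lemma A.1** *At $s=\beta=0$, $\|\mathcal G\|\le C_1$ with probability at least $1-e^{-cn}$.*

**Proof.** We use Theorem 1 of Tikhomirov (2016). Let $X$ be an $n_1\times n_2$ matrix with $n_1\ge\delta n_2$, where $\delta>1$. Suppose its entries are i.i.d. and $\sup_xP[|X_{11}-x|\le\alpha]\le1-\alpha_1$ for some $\alpha,\alpha_1>0$. Then, for every fixed $B$ and large $n_1$,
$$P[s_{\min}(X+B)\le c\alpha\sqrt{n_1}]\le e^{-cn_1},$$
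with constants depending only on $\delta$ and $\alpha_1$. Unit variance and bounded fourth moments give the hypothesis uniformly in $t$.

In case (iii), this yields $YY'\ge cP$. In case (i), append two further random columns to $Z$ and take $B=(0,k\mathbf 1_1,k\mathbf 1_2)$. By Fatou's lemma, with probability at least $1-e^{-cn}$ the lower bound holds for infinitely many integers $k$. Apply it to $(x',a_1/k,a_2/k)'$ and let $k\to\infty$. This gives $|Zx+a_1\mathbf 1_1+a_2\mathbf 1_2|\ge c\sqrt n|x|$ for all $x,a_1,a_2$, that is, $Y'Y\ge cI$.

In cases (i) and (ii) we now have $\|G\|\le C$, $0\le J\le b^{-1}P$ and $KK'=GY'YG/b^2\le G/b$. In case (iii) we have $G\le A^{-1}$, $J=(bI+YA^{-1}Y')^{-1}\le CP$ on the range of $P$, and $K'K\le\|A^{-1}\|J$. ■

Every function of $\mathcal G$ is henceforth multiplied by a smooth cutoff in $Z$. The cutoff equals one where $\|\mathcal G(0,0)\|\le2C_1$ and zero where this norm exceeds $4C_1$. Since $1/\|\mathcal G(0,0)\|$ is $\epsilon$-Lipschitz in $Z$, mollification gives such a cutoff with derivatives bounded by powers of $n$. On its support, $\|\mathcal G\|\le C$ throughout $\mathbb D$. By Lemma A.1, all errors caused by the cutoff or its derivatives are $O(n^{-D})$ for every $D$, and we omit them.

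**Derivatives and concentration.** A *source* is a deterministic pair $(\zeta,h)$ with $|\zeta|\le C$, $Ph=0$ and $\max_a|h_a|\le C/n$. For a source, put
$$d=\zeta+Z'h,\quad Q=d'Gd,\quad w=Gd,\quad r=K'd-\sqrt n\,h,\quad v=(w',r')'.$$
Then $|v|\preceq1$, $(A+sI)w+\epsilon Z'r=\zeta$, $\partial_\beta G=KK'$ and $\partial_\beta w=Kr$. For a general source we use the notation
$$u=T\zeta,\quad \sigma=\omega(u'u+nh'h\,\nu^{-2}),\quad \varsigma_j=\sigma(T^2)_{jj}/n,\quad \psi=n^{-1}\sum_jT_{jj}u_j.$$
With $\partial=\partial/\partial Z_{aj}$ and $\mathcal E=e_ae_j'+e_je_a'$, direct differentiation gives, for $k\ge1$,
$$\frac{\partial^k\mathcal G}{k!}=(-\epsilon\mathcal G\mathcal E)^k\mathcal G,\qquad \frac{\partial^kv}{k!}=(-\epsilon\mathcal G\mathcal E)^kv,\qquad \frac{\partial^kQ}{k!}=(-\epsilon)^kv'\mathcal E(\mathcal G\mathcal E)^{k-1}v.\tag{A.2}$$

The Poincaré inequality passes to product measures and implies $\|F-E F\|_{L^q}\le C_q\||\nabla F|\|_{L^q}$. Hence, for fixed bounded vectors $x,y$, the variables $x'\mathcal Gy$, $x'v$, $Q$ and $r'r$ differ from their means by $O_*(\epsilon)$. Normalized traces of products of blocks of $\mathcal G$, such as $m=\operatorname{tr}J/n$, differ from their means by $O_*(\epsilon^2)$.

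### A.2 Moments under normality

In this subsection $t=0$. For a constant $\mu$ and a fixed vector $x$, let
$$y=\{A+(s+\mu)I\}^{-1}x,\qquad \mathcal D=-\epsilon\sum_{a,j}y_jr_a\,\partial/\partial Z_{aj}.$$
We have $x'w-y'\zeta=\mu y'w-\epsilon y'Z'r$ and $\partial r_a=\epsilon(J_{aa}w_j-K_{ja}r_a)$. Integration by parts therefore gives, for smooth $f$,
$$E_0[(x'w-y'\zeta)f]=E_0[\{(\mu-m)y'w+\epsilon^2y'Kr\}f]+E_0[\mathcal Df].\tag{A.3}$$
Integration by parts in the trace of $YK+(b+\beta)J=P$ gives
$$E_0[m(b+\beta+\operatorname{tr}G/n)]=1+\epsilon^4E_0[\operatorname{tr}KK'].\tag{A.4}$$

**Proposition A.1** *On $\mathbb D$,*
$$E_0m=\nu+O(\epsilon^2),\qquad E_0G=T^*+O(\epsilon^4),\qquad E_0[r'r]=\sigma+O(\epsilon^2).$$
*For two sources evaluated at $(s_1,0)$ and $(s_2,0)$, with $\rho=nh_1'h_2$,*
$$\operatorname{Cov}_0(Q_1,Q_2)=\frac2n\Big[\omega_{12}\Big(\zeta_1'T_1T_2\zeta_2+\frac\rho{\nu_1\nu_2}\Big)^2-\frac{\rho^2}{\nu_1\nu_2}\Big]+O(\epsilon^4).\tag{A.5}$$

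**Proof.** **[1] First order.** Let $\mu=E_0m$ and $T_\mu=\{A+(s+\mu)I\}^{-1}$. Whenever $T_\mu$ is bounded, (A.3) with $h=0$, $f=1$ gives $E_0G=T_\mu+O(\epsilon^2)$. Then (A.4) gives $\varphi(\mu)=1+O(\epsilon^2)$.

At the origin $T_\mu$ is bounded. Indeed, $m\ge(n-p)/(nb)$ in case (i), while $m\ge0$ and $A\ge cI$ in the other cases. There $\varphi$ is increasing, so $\mu=1+O(\epsilon^2)$. Since $m$ is Lipschitz in $(s,\beta)$, $\mu$ stays near one on $\mathbb D$, and local inversion of $\varphi$ gives $\mu=\nu+O(\epsilon^2)$.

Thus $E_0G=T+O(\epsilon^2)$. Differentiating in $\beta$ gives $E_0[KK']=\omega T^2+O(\epsilon^2)$. Since $d$ is independent of $Y$ and $r'r=nh'h+d'KK'd$, the formula for $E_0[r'r]$ follows.

**[2] Second order.** Take $f=m-E_0m$ in (A.3), where this $m$ may be evaluated at a different point of $\mathbb D$. Since $\mathcal Dm=2\epsilon^4y'KJr$, we obtain
$$\operatorname{Cov}_0(m,x'w)=O(\epsilon^4).\tag{A.6}$$
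Equations (A.3) and (A.4) now sharpen to
$$E_0G=T-(\mu-\nu)T^2+\epsilon^2\omega T^3+O(\epsilon^4),$$
$$\mu(b+\beta+\operatorname{tr}E_0G/n)=1+\epsilon^2\omega t_2+O(\epsilon^4).$$
Solving gives $\mu-\nu=\epsilon^2\omega^2(t_2/\nu-t_3)+O(\epsilon^4)$, so $E_0G=T^*+O(\epsilon^4)$.

**[3] Covariance.** Let $\varkappa=E_0[\operatorname{tr}J_1J_2]/n$ and $t_{12}=\operatorname{tr}T_1T_2/n$. Integration by parts in $(A+s_1I)K_1K_2'=Y'J_1K_2'$ gives
$$(A+s_1I)E_0[K_1K_2']=E_0[-m_1K_1K_2'+n^{-1}(\operatorname{tr}J_1J_2)G_2]+O(\epsilon^2).$$
Hence $E_0[K_1K_2']=\varkappa T_1T_2+O(\epsilon^2)$. The resolvent identity and the equation for $\nu$ give, respectively,
$$m_2-m_1=(s_2-s_1)\operatorname{tr}K_1K_2'/n,\qquad \nu_2-\nu_1=(s_2-s_1)\omega_{12}t_{12}.$$
Since $|t_{12}|\ge c$, we get $\varkappa=\omega_{12}+O(\epsilon^2)$ for $s_1,s_2$ on circles of different fixed radii. The maximum principle extends this inside the circles.

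For fixed $x_1,x_2$, apply (A.3) at $s_1$ with source $(x_1,0)$, $x=x_1$, $\mu=\nu_1$ and $f=x_2'(G_2-E_0G_2)x_2$. The first term on the right is $O(\epsilon^4)$, by (A.6) and concentration. Also $\mathcal Df=2\epsilon^2(x_1'T_1G_2x_2)(x_1'K_1K_2'x_2)$. Hence
$$\operatorname{Cov}_0(x_1'G_1x_1,x_2'G_2x_2)=2\epsilon^2\omega_{12}(x_1'T_1T_2x_2)^2+O(\epsilon^4|x_1|^2|x_2|^2).$$
Now condition on the normal vectors $d_1,d_2$, and write $\pi=\zeta_1'T_1T_2\zeta_2$. The law of total covariance gives
$$\operatorname{Cov}_0(Q_1,Q_2)=2\epsilon^2\{\omega_{12}(\pi+\rho t_{12})^2+2\rho\pi+\rho^2t_{12}\}+O(\epsilon^4).$$
This is (A.5), because $1/(\nu_1\nu_2)=t_{12}+1/\omega_{12}$. ■

From here until the end of Section A.3, we assume (2.1) and take $\zeta\in\{0,\xi\}$. The expansion of $T=R\{I+(s+\nu-1)R\}^{-1}$ shows that $T\zeta$ and $T_1T_2\zeta$ have entries $O(\epsilon)$, for any two points of $\mathbb D$.

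**Proposition A.2** *For $i\in\mathcal I_1$, let $\alpha=w_i-u_i$. Then $E_0\alpha$ and $E_0[\alpha G_{ii}]$ are $O(\epsilon^3)$, and*
$$E_0\alpha^2=\varsigma_i+O(\epsilon^4),\qquad E_0\alpha^3=O(\epsilon^5),\qquad E_0\alpha^4=3\varsigma_i^2+O(\epsilon^5).$$

**Proof.** Take $x=e_i$ and $\mu=\nu$. The variables $w_i$ and $y'w$ are $O_*(\epsilon)$. So are their $\beta$-derivatives $(Kr)_i$ and $y'Kr$, where $y$ is held fixed. Thus (A.3) becomes
$$E_0[\alpha f]=E_0[\mathcal Df]+O(\epsilon^3\|f\|_{L^2}).$$
Put $H=(Gy)_i\,r'r$. From (A.2),
$$\begin{aligned}
\mathcal D\alpha&=\epsilon^2\{H+(Kr)_i\,y'w\},& \mathcal DG_{ii}&=2\epsilon^2(Gy)_i(Kr)_i,\\
\mathcal D(Gy)_i&=\epsilon^2\{(Gy)_i\,y'Kr+(Kr)_i\,y'Gy\},& \mathcal D(r'r)&=2\epsilon^2\{y'Kr\;r'r-r'Jr\;y'w\}.
\end{aligned}$$
So $\mathcal D\alpha=\epsilon^2H+O_*(\epsilon^4)$, while $\mathcal DG_{ii}$ and $\mathcal DH$ are $O_*(\epsilon^3)$. Moreover, $H-E_0H\preceq\epsilon$ and $\epsilon^2E_0H=\varsigma_i+O(\epsilon^4)$.

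The choices $f=1,G_{ii},H$ give $E_0[\alpha f]=O(\epsilon^3)$. The choices $f=\alpha,\alpha^2,\alpha^3$ then give the three moments. ■

We also need some consequences of symmetry. The matrix $Y$ is independent of $d$, and its law is invariant under orthogonal maps of the range of $P$, including $Y\mapsto-Y$. Hence terms odd in $K$ have mean zero, and
$$E_0J=(E_0m)P,\qquad E_0[(K'x)_a^2]=P_{aa}E_0[x'KK'x]/n.$$
Define
$$B_\iota=\epsilon\sum_{i\in\mathcal I_\iota}\mathcal G_{ii}v_i\quad(\iota=1,2),\qquad D_i=\sum_ar_aK_{ia}^2\quad(i\in\mathcal I_1).$$
Proposition A.2 and the symmetries give
$$E_0B_\iota=\bar B_\iota+O(\epsilon^2),\qquad \bar B_1=\psi/\epsilon,\qquad \bar B_2=\nu\mathbf 1'h.\tag{A.7}$$
If $\mathbf 1'h=0$, then $\sum_ah_aP_{aa}=O(\epsilon^2)$, and therefore
$$E_0D_i=O(\epsilon^3),\qquad E_0\sum_ar_a^3=-n^{3/2}\sum_ah_a^3+O(\epsilon^3).\tag{A.8}$$

### A.3 Evaluation of the non-normal terms

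Put $\mathcal L_k=(k!)^{-1}\sum_{a,j}\partial^k/\partial Z_{aj}^k$ and $\kappa_k(t)=t^{k/2}\kappa_k$. For each of the polynomials $F$ in $\mathcal G,v,Q$ used below, and a large fixed $k_0$,
$$\frac{d}{dt}E_tF=\sum_{k=3}^{k_0}\frac{d\kappa_k(t)}{dt}E_t[\mathcal L_kF]+O(n^{-3}).\tag{A.9}$$
To see this, differentiate under the expectation. Integrate by parts in each normal entry, and apply to each non-normal entry $z$ the expansion
$$E[zf(z)]=\sum_{k=1}^{k_0-1}\frac{\kappa_{k+1}}{k!}E[f^{(k)}(z)]+O\Big(E\big[(1+|z|^{k_0+1})\sup_{|x|\le|z|}|f^{(k_0)}(x)|\big]\Big).$$
The second derivatives of $F$ cancel. The Poincaré inequality gives exponential tails, so $|z|\le n^{1/4}$ outside a negligible event. On the event of Lemma A.1, changing one entry by this amount leaves the cutoff equal to one. By (A.2), the total remainder is thus $O(n^C\epsilon^{k_0})$, with the exponent $C$ independent of $k_0$.

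For possibly random $x$ with $|x|\preceq1$, the Cauchy–Schwarz inequality gives
$$\sum_{a,j}|x'(\mathcal G\mathcal E)^kv|\le C\sum_{a,j}(|(\mathcal Gx)_a|+|(\mathcal Gx)_j|)(|v_a|+|v_j|)\preceq n.\tag{A.10}$$
The same holds with $\mathcal Gy$ in place of $v$. Together with (A.9), Proposition A.1 and concentration, this shows that for fixed bounded $x,y$,
$$x'\mathcal Gy=x'\operatorname{diag}(T,-\nu P)y+O_*(\epsilon),\qquad x'v=x'(u',-\sqrt n\,h')'+O_*(\epsilon).\tag{A.11}$$
Let $g_\iota$ be the vector with entries $\mathcal G_{ii}$ on $\mathcal I_\iota$ and zero elsewhere. Then
$$v_i\preceq\epsilon,\quad K_{ja}\preceq\epsilon,\quad \sum_i\|\mathcal G_{il}\|_{L^q}^2\le C_q,\quad |\mathcal Gg_1|\preceq\sqrt n,\quad |\mathcal Gg_2|\preceq1.\tag{A.12}$$
The last bound holds because $\mathcal G_{aa}=-\nu+O_*(\epsilon)$ and $\mathcal G$ annihilates constant vectors supported on $\mathcal I_2$. The third bound means that a sum over $i$ costs only a constant if each summand contains two factors from $\{\mathcal G_{ia},\mathcal G_{ij}\}$.

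**Lemma A.2** *Let $F=\epsilon^{2-k_1}\sum_ic_iv_i^{k_1}\mathcal G_{ii}^{k_2}$, with fixed integers $k_1\ge1$, $k_2\ge0$ and bounded constants $c_i$, or let $F=\epsilon^{-1}D_l$. Then $|\nabla F|\preceq\epsilon$ and $\mathcal L_kF\preceq\epsilon^{k-2}$. Consequently $F=E_0F+O_*(\epsilon)$ for all $t$.*

**Proof.** Consider the first form. Terms in which only one factor $v_i$ is differentiated are multiples of $\epsilon^kx'(\mathcal G\mathcal E)^kv$, where $|x|\preceq1$ and $x$ does not depend on $(a,j)$. They contribute $O_*(\epsilon)$ to the gradient and, by (A.10), $O_*(\epsilon^{k-2})$ to $\mathcal L_kF$.

Every other monomial contains two factors from $\{\mathcal G_{ia},\mathcal G_{ij}\}$ and $k_1$ entries of $v$. Its sum over $i$ is $O_*(\epsilon^{k+2})$ for each $(a,j)$, which gives both bounds.

For $D_l$, regard $K_{la}$ as an entry of $\mathcal Ge_l$, which obeys the same differentiation rule as $v$. Its entries on $\mathcal I_2$ are $O_*(\epsilon)$, and its $j$-th entry is $O_*(\epsilon+|T_{jl}|)$. The same argument applies with $\epsilon^k(\epsilon+|T_{jl}|)^2$ in place of $\epsilon^{k+2}$. These bounds also sum to $O(\epsilon^{k-2})$.

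The last assertion follows from (A.9) and concentration. ■

**[1] Evaluation of $E_t[B_\iota]$.** Put $\bar\iota=3-\iota$, and write $\{a,j\}=\{l,\bar l\}$ with $l\in\mathcal I_\iota$. By (A.2),
$$\mathcal L_3B_\iota=-\epsilon^4\sum_{k=0}^3\ \sum_{i\in\mathcal I_\iota}\sum_{l,\bar l}[(\mathcal G\mathcal E)^k\mathcal G]_{ii}\,[(\mathcal G\mathcal E)^{3-k}v]_i.$$
We evaluate the inner sums up to $O_*(n)$, using (A.12).

- For $k=0$, summing over $i$ gives $(\mathcal Gg_\iota)'\mathcal E(\mathcal G\mathcal E)^2v$. Monomials containing $\mathcal G_{l\bar l}$ are $O_*(\epsilon^2)$ times an entry of $\mathcal Gg_\iota$, and sum to $O_*(n)$ by Cauchy–Schwarz. The others sum to $\sqrt n\{g_\iota'\mathcal Gg_\iota\,B_{\bar\iota}+g_1'\mathcal Gg_2\,B_\iota\}$, whose second term is $O_*(n)$.
- For $k=1,2$, each monomial has three entries from row $i$ of $\mathcal G$. If it contains $\mathcal G_{i\bar l}$ or $\mathcal G_{l\bar l}$, its sum over $i$ is $O_*(\epsilon^2)$. The only other monomial is $\mathcal G_{il}^3\mathcal G_{\bar l\bar l}v_{\bar l}$.
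- For $k=3$, monomials containing $\mathcal G_{l\bar l}$ are negligible in the same way. The others sum to $2\sum_iv_i(\mathcal Gg_1)_i(\mathcal Gg_2)_i\preceq\sqrt n$.

Therefore
$$\mathcal L_3B_\iota=-\epsilon B_{\bar\iota}\cdot\frac1n\Big(g_\iota'\mathcal Gg_\iota+\sum_{i,l\in\mathcal I_\iota}\mathcal G_{il}^3\Big)+O_*(\epsilon^2).$$
By (A.11), the factor after the dot is $\chi_\iota+O_*(\epsilon)$, where
$$\chi_1=\frac1n\sum_{i,l}(T_{ii}T_{il}T_{ll}+T_{il}^3),\qquad \chi_2=-\nu^3.$$
These bounded constants do not depend on the source. Lemma A.2, (A.7) and (A.9) give
$$E_tB_\iota=\bar B_\iota-\epsilon\kappa_3(t)\chi_\iota\bar B_{\bar\iota}+O(\epsilon^2).\tag{A.13}$$

**[2] Evaluation of $E_1[Q]$.** From (A.2),
$$\mathcal L_3Q=-2\epsilon^3\sum_{a,j}\{G_{jj}\mathcal G_{aa}w_jr_a+K_{ja}(G_{jj}r_a^2+\mathcal G_{aa}w_j^2)+K_{ja}^2w_jr_a\}.$$
Let $w^2,r^2$ be the vectors of squared entries. Both have norm $O_*(\epsilon)$, so the middle terms sum to $O_*(1)$ because $\|K\|\le C$. The last term also sums to $O_*(1)$, by (A.12). Thus
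$$\mathcal L_3Q=-2\epsilon B_1B_2+O_*(\epsilon^3).\tag{A.14}$$
In $\mathcal L_4Q$, monomials containing $K_{ja}$ contribute $O_*(\epsilon^3)$. The rest is
$$\epsilon^4\sum_{a,j}(G_{jj}\mathcal G_{aa}^2w_j^2+G_{jj}^2\mathcal G_{aa}r_a^2).$$
By (A.11), Lemma A.2 and Propositions A.1 and A.2, this equals $\Xi+O_*(\epsilon^3)$, where
$$\Xi=\frac1n\sum_jT_{jj}\{\nu^2(u_j^2+\varsigma_j)-\nu\sigma T_{jj}/n\}.$$
For every $k$, $\mathcal L_kQ\preceq\epsilon^{k-2}$. Also $\operatorname{Cov}_t(B_1,B_2)=O(\epsilon^2)$. Inserting (A.13) in (A.14) and integrating (A.9), we find
$$E_1Q=\zeta'T^*\zeta+h'h\operatorname{tr}T^*-2\kappa_3\nu\psi\,\mathbf 1'h+\kappa_3^2\{\epsilon^2\chi_1\nu^2(\mathbf 1'h)^2-\nu^3\psi^2\}+\kappa_4\Xi+O(\epsilon^3).\tag{A.15}$$

**[3] Evaluation of covariances.** By (A.9), the $t$-derivative of $\operatorname{Cov}_t(Q_1,Q_2)$ is, up to a negligible remainder, a bounded combination of
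$$\operatorname{Cov}_t(Q_1,\mathcal L_kQ_2),\qquad \operatorname{Cov}_t(\mathcal L_kQ_1,Q_2),\qquad \sum_{a,j}E_t[\partial^lQ_1\,\partial^{k-l}Q_2],$$
with $k\ge3$ and $0<l<k$. The last expression is $O(\epsilon^k)$, since $\partial^lQ\preceq\epsilon^{l+2}$. The first two are $O(\epsilon^{k-1})$ for $k\ge4$. For $k=3$ they are $O(\epsilon^3)$, by (A.14) and concentration of $B_1B_2$. Hence
$$\operatorname{Cov}_1(Q_1,Q_2)=\operatorname{Cov}_0(Q_1,Q_2)+O(\epsilon^3).\tag{A.16}$$

**[4] Evaluation of $E_1[L_3]$ and $E_1[L_4]$.** Take $s=\beta=0$, $\zeta=\xi$ and $h=\mathbf 1_1/N_1-\mathbf 1_2/N_2$. Lemma A.2 and Proposition A.2 give at once
$$E_1L_4=\bar L_4+O(\epsilon^3),\qquad E_0L_3=\sum_j(u_j^3+3u_j\varsigma_j)+O(\epsilon^3).$$
They also give $\mathcal L_kL_3\preceq\epsilon^3$ for $k\ge4$, so only $\mathcal L_3L_3$ remains. Since $\mathbf 1'h=0$, Lemma A.2, (A.7) and (A.8) imply
$$B_2\preceq\epsilon,\qquad D_i\preceq\epsilon^2,\qquad \sum_ar_a^3=-n^{3/2}\sum_ah_a^3+O_*(\epsilon^2).$$
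With $f_k=[(\mathcal G\mathcal E)^kv]_i$, we have
$$\mathcal L_3L_3=-\epsilon^3\sum_{i\in\mathcal I_1}\sum_{a,j}(3w_i^2f_3+6w_if_1f_2+f_1^3),$$
$$f_1=G_{ij}r_a+K_{ia}w_j,\qquad f_2=G_{ij}\mathcal G_{aa}w_j+K_{ia}G_{jj}r_a+K_{ja}f_1.$$
We evaluate the three sums up to $O_*(1)$.

The sum of $w_i^2f_3$ is treated as the case $k=0$ of [1], with $w^2$, extended by zero, in place of $g_\iota$. Monomials containing $K_{ja}$ give $O_*(1)$. The others give
$$\sqrt n\{(w^2)'\mathcal Gg_1\,B_2+(w^2)'\mathcal Gg_2\,B_1\}\preceq1.$$

The sum of $w_if_1f_2$ equals
$$\begin{aligned}
&\sqrt nB_2\sum_{i,j}w_iG_{ij}^2w_j+\sqrt nB_1\sum_iw_iD_i\\
&\quad+\sum_iw_i\{(\mathcal Gg_1)_i(Kr^2)_i+(\mathcal Gg_2)_i(Gw^2)_i\}+\sum_{i,a,j}w_iK_{ja}f_1^2,
\end{aligned}$$
and each of these terms is $O_*(1)$.

The sum of $f_1^3$ equals
$$\sum_{i,j}G_{ij}^3\sum_ar_a^3+3\sum_{i,j}G_{ij}^2w_j(Kr^2)_i+3\sum_i(Gw^2)_iD_i+L_3\sum_{i,a}K_{ia}^3.$$
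The last three terms are $O_*(1)$, and (A.11) gives $\sum G_{ij}^3=\sum R_{ij}^3+O_*(\sqrt n)$. Consequently
$$\mathcal L_3L_3=\sum_ah_a^3\sum_{i,j}R_{ij}^3+O_*(\epsilon^3).$$
Since $\sum_ah_a^3=N_1^{-2}-N_2^{-2}$, (A.9) yields $E_1L_3=\bar L_3+O(\epsilon^3)$.

### A.4 Proof of Theorem 2.1

Let $Q^{(1)},Q^{(2)},Q^{(3)}$ correspond to the sources
$$(\xi,-\mathbf 1_2/N_2),\qquad (0,\mathbf 1_1/N_1),\qquad (\xi,\mathbf 1_1/N_1-\mathbf 1_2/N_2).$$
The variables of Section 2 are
$$M=\tfrac12(Q^{(1)}-Q^{(2)}),\qquad V=-\partial_sQ^{(3)},$$
evaluated at $(s,\beta)=(0,b\tau)$.

**Constant ridge.** First put $\beta=0$. The three values of $\mathbf 1'h$ are $-1$, $1$ and $0$. The term containing $\chi_1$ in (A.15) therefore cancels in $M$ and is absent from $V$.

The stated means and covariances now follow by Cauchy's formula in $s$. In the non-normal case we use (A.15), (A.16) and (A.5), with error $O(\epsilon^3)$. In the normal case we use Proposition A.1, with error $O(\epsilon^4)$; it does not require (2.1). Concentration gives the fluctuation bounds in (a), and hence third central moments $O(\epsilon^3)$. Part (b) follows from (A.12), Lemma A.2 and step [4].

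To improve the third moments under normality, use the identity
$$\operatorname{Cov}(f,g)=\int_0^1E\langle\nabla f(Z),\nabla g(\tilde Z)\rangle\,d\alpha,\qquad \tilde Z=\alpha Z+\sqrt{1-\alpha^2}\,Z^\circ.\tag{A.17}$$
Apply it to $f=(Q_1-EQ_1)(Q_2-EQ_2)$ and $g=Q_3$. With tildes denoting evaluation at $\tilde Z$, the integrand is
$$4\epsilon^2E[(Q_1-EQ_1)(w_2'\tilde w_3)(r_2'\tilde r_3)]$$
plus the same expression with the indices 1 and 2 exchanged. By (A.2), $(w_2'\tilde w_3)(r_2'\tilde r_3)$ has gradient $O_*(\epsilon)$ in $(Z,Z^\circ)$. The integrand is thus $O(\epsilon^4)$, and Cauchy's formula transfers this bound to $(M,V)$.

**Estimated ridge.** We have $E\tau=0$ and $\nabla\tau=2PZ\Gamma'\Gamma/(n\operatorname{tr}\Sigma)$. By (A2), $\operatorname{tr}\Sigma\ge cn$ and
$$|\nabla\tau|\preceq(n\operatorname{tr}\Sigma^2)^{1/2}/n^2\le C\epsilon^2.$$
Hence $\tau\preceq\epsilon^2$. We discard the event $|\tau|>\epsilon$ and the exceptional event of Lemma A.1. Then, for $X=M$ or $V$,
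$$X(b\tau)=X(0)+b\tau\,\partial_\beta X(0)+O_*(\epsilon^4).$$

Concentration gives $\operatorname{Cov}(\tau,Q)=O(\epsilon^3)$ on $\mathbb D$. Under normality this improves to $O(\|\Sigma\|\epsilon^4)$, by (A.17) together with $\nabla Q=-2\epsilon rw'$ and $\|\tilde Z\|\preceq\sqrt n$. So $\operatorname{Cov}(\tau,X(0))$ and $\operatorname{Cov}(\tau,\partial_\beta X(0))$ are $O(\eta_n)$ in both cases.

Since $\partial_\beta X(0)$ is a bounded constant plus $O_*(\epsilon)$, the means and covariances change by $O(\eta_n)$. The third central moments change by $O(\epsilon^4)$. In the non-normal case, the bounds on $\mathbb D$ show that $w_j$ changes by $O_*(\epsilon^3)$ and $L_k$ by $O_*(\epsilon^k)$. All assertions therefore hold at $\beta=b\tau$. ■
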